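# Which Transformers Compute a Task? A Classification of Heads and Depth from a Single Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-determining transformers such as DDCL-INCRT [1] rest on the idea that a task dictates a smallest arrangement of attention heads. This paper determines what a task dictates when sufficiency means computing the task exactly. The networks may have any depth and any real-analytic tokenwise blocks. The task may be the function of any such network in which no head ignores its query. No genericity is assumed.

Every task is shown to carry a finite set of words whose letters are attention patterns. An arrangement of heads into layers suffices for the task if and only if it contains each word as a subsequence. The least depth is therefore the length of the longest word, and the least number of heads is the length of a shortest common supersequence. When the words order the patterns acyclically, the minimal hierarchy is unique. In general it is not, depth and head count cannot always be minimised together, and minimising the head count is NP-hard.

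These requirements are already forced at one context length $n\ge 100L^2D^3$. Here $L$ is the depth and $D$ is the total attention dimension of the two networks compared. At that length, any network that matches the task can be pruned to one that matches it at every length and under every attention mask. The bound does not depend on the weights, the activation functions or the size of the feedforward blocks.

**Keywords:** attention heads; Ax–Schanuel theorem; identifiability; length generalisation; minimal architecture

## 1. Introduction

### 1.1 The problem: what a task requires of an architecture

DDCL-INCRT [1] and its predecessor INCRT [2] add heads until a residual spectrum falls below a threshold. The resulting hierarchy is presented in [1] as unique and minimal. Sufficiency there is a property of a residual matrix, and it does not say that the network computes the required function. Two further questions are left open in [1]: whether the hierarchy in depth is also unique, and how it interacts with the hierarchy of heads.

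This paper studies these questions for the function itself. Given the function of a deep transformer, which other arrangements of heads can compute it? The difficulty is that a competitor may be deeper, wider and built from different nonlinearities. It might assemble one head from several others, or move the work of a head into a feedforward block.

### 1.2 The approach: counting relations among attention weights

On $n$ tokens, a network produces about $n^2$ exponentials of scores, but only $O(nD^2)$ relevant tokenwise quantities. A theorem of Ax [3] then implies that the exponentials satisfy only $O(nD^2)$ independent algebraic relations over those quantities. A hidden dependence between head outputs would force more relations than this.

Head outputs therefore vary independently, apart from evident linear relations. It follows that an identity between two networks survives changes in which tokens may read which. Running the networks on tree-shaped inputs then reveals the order in which the patterns must be applied.

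### 1.3 Contributions

**One length determines all.** Identities that hold at one polynomial context length hold at all lengths and under all masks, once query-independent heads are replaced by constants (Theorem 1). This gives exact length generalisation and an exact pruning rule (Corollaries 1 and 2).

**The classification.** The sufficient architectures for a task are exactly the common supersequences of one finite set of words (Theorem 2).

**The minimal architecture.** The least depth and the least head count are determined (Corollary 4). A condition for a unique minimal hierarchy is given, and it holds for almost all weights of a standard transformer (Corollary 5, Remark 1). Without it, uniqueness can fail and head minimisation is NP-hard (Proposition 2).

**Scope.** The results concern exact equality on continuous token embeddings. They do not cover ReLU blocks or finite vocabularies, and they say nothing about training. The sufficiency half of Theorem 2 controls heads and layers, but leaves value dimensions and tokenwise maps unrestricted.

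### 1.4 How to read this paper

Section 2 reviews earlier work. Part I fixes the model and proves the independence of head outputs. Part II derives Theorem 1. Part III proves the classification, and uses Parts I and II only through the definitions and Corollaries 1 and 2.

**Table 1.** Origin of the results.

| Result | Status | Source |
|---|---|---|
| Transcendence of exponentials of functions | Inherited | [3] |
| Hardness of binary shortest common supersequence | Inherited | [4] |
| Identities transfer from one polynomial length | New | Theorem 1 |
| Classification of sufficient architectures | New | Theorem 2 |
| Uniqueness, non-uniqueness and hardness | New | Corollary 5, Proposition 2 |

## 2. Related Work

### 2.1 Redundancy and head counts

Trained transformers often tolerate the removal of many heads [5], which motivates the growth rules of [1, 2]. No theorem of those two papers is used here. Exact head counts have been studied for Boolean functions in one layer [6] and for looped self-attention [7]. Depth lower bounds are known for decoders of bounded precision [8].

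### 2.2 Identifiability

Fefferman [9] and Vlačić and Bölcskei [10] recover deep sigmoidal networks from their functions. For one attention layer, the function determines the heads after duplicates are merged and null heads are removed [11, 12], and length three suffices [12]. Henry, Marchetti and Kohn [13] treat deep linear attention and conjecture an analogue for normalised attention. Konda proves identifiability results for deep normalised attention [14] and for LLaMA-style decoders [15].

These are the closest earlier results. They compare networks within a prescribed parametric family, and there they give finer information about the weights than is sought here. In the present paper the competitor has arbitrary analytic tokenwise maps, and the conclusion is a necessary and sufficient condition on its architecture.

### 2.3 Length generalisation and circuits

Length generalisation has been proved for structured model classes [16] and for an idealised inference procedure [17]. Corollary 1 gives an explicit length for deep softmax networks with continuous inputs.

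The words of Section 6 are inspired by the query, key and value compositions of Elhage et al. [18]. Those are read from the weights, whereas the words depend only on the function. This is of interest because circuit explanations are not unique in general [19].

### 2.4 Borrowed techniques

Lemma 4 pairs the left and right kernels of a matrix with its derivative, as in the standard description of the tangent space to matrices of fixed rank. Section 6 uses the tree unfolding familiar from message-passing networks.

# Part I: The Independence of Head Outputs

## 3. Setup and Notation

**Table 2.** Assumptions.

| Assumption | Meaning | Required by |
|---|---|---|
| (A1) | Tokens range over a nonempty connected open set $\Omega\subseteq\mathbb R^d$ | All results |
| (A2) | Tokenwise maps are real analytic | All results |
| (A3) | The context length satisfies $n\ge100L^2D^3$ | Statements at one length |
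| (A4) | The target is computed by a proper network (Definition 1) | Corollaries 1 and 2, Part III |

### 3.1 Networks

A network of depth $L$ has open state spaces $U_0,\dots,U_L$ and a finite, possibly empty, set of heads in each layer $\ell=1,\dots,L$. A head $h$ in layer $\ell$ consists of analytic maps
$$q_h,k_h:U_{\ell-1}\to\mathbb R^{r_h},\qquad v_h:U_{\ell-1}\to C_h,$$
where $C_h\subseteq\mathbb R^{m_h}$ is open and convex and $r_h,m_h\ge1$. There are also analytic maps $\Phi_0:\Omega\to U_0$ and $\Phi_\ell:U_{\ell-1}\times\prod_hC_h\to U_\ell$.

A *run* is specified by finitely many tokens $x_i\in\Omega$ and, for each head, a nonnegative matrix $W^h$ with no zero row. Put $z_i^0=\Phi_0(x_i)$. Write $q_{h,i}=q_h(z_i^{\ell-1})$, and likewise for keys and values. Then
$$s^h_{ij}=\langle q_{h,i},k_{h,j}\rangle,\qquad o_i^h=\frac{\sum_jW^h_{ij}e^{s^h_{ij}}v_{h,j}}{\sum_jW^h_{ij}e^{s^h_{ij}}},\qquad z_i^\ell=\Phi_\ell\bigl(z_i^{\ell-1},(o_i^h)_h\bigr).\tag{1}$$
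In an *ordinary* run all entries of all $W^h$ equal $1$. The *function* of the network sends an input of any length to the outputs $z_i^L$ of its ordinary run.

The model includes residual connections, GELU and SwiGLU blocks, layer normalisation with a positive stabiliser, and the prototype layer of [1].

The *size* of the network is
$$D=d+\sum_h(2r_h+m_h+1).$$
Two networks can be run side by side as one *joint network*, after padding the shallower one with empty layers. For a pair of networks, $L$ and $D$ refer to the joint network.

### 3.2 Patterns

**Definition 1.** In an ordinary run, let $\bar q_h$ and $\bar k_h$ be the means of the queries and keys of $h$. The *pattern* of $h$ is the map that sends each input to the doubly centred score matrix
$$c_{ij}=\langle q_{h,i}-\bar q_h,\;k_{h,j}-\bar k_h\rangle.\tag{2}$$
Its restriction to $\Omega^n$ is the *$n$-pattern*. A network is *proper* if no head has the zero pattern. A *task* is the function of a proper network.

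A pattern is zero exactly when all rows of the attention matrix coincide on every input. Two heads have the same pattern exactly when their *cross-differences* $s_{ij}-s_{ij'}-s_{i'j}+s_{i'j'}$ agree in all ordinary runs.

Repeating every token equally often leaves all states unchanged. Hence finitely many distinct patterns have distinct $n$-patterns whenever $n$ is sufficiently divisible.

**Remark 1 (Standard transformers).** For almost all weights, a pre-norm residual transformer with analytic blocks is proper and has pairwise distinct patterns. Since patterns are analytic in the weights, one example suffices. Set the output matrices and biases of all blocks to zero. Give head $h$ the score $t_hf(x_i)f(x_j)$, where $f$ is a nonconstant coordinate of the normalisation map and the $t_h$ are distinct and nonzero.

### 3.3 Experiments and freezing

An *experiment* consists of finitely many tokens and, for each nonzero pattern $c$, a nonnegative matrix $W^c$ with no zero row. A proper network is run in it by giving each head the matrix of its pattern. Ordinary runs and attention masks are special cases.

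Fix $x_*\in\Omega$. A *blank* is a token that carries $x_*$ and reads only itself. Its queries, keys and head outputs are constants $q_{h,*}$, $k_{h,*}$ and $o^h_*$. To *freeze* a head is to replace its output by $o^h_*$. A frozen head is a bias in $\Phi_\ell$, and no longer counts as a head.

## 4. Independence at a Single Length

Fix a network with at least one head, so that $D\ge5$, and fix $n\ge100L^2D^3$. In this section, "pattern" means $n$-pattern.

### 4.1 Setup

Let $\mathbb K$ be the field of fractions of the real-analytic functions on $\Omega^n$. Permutations of the tokens act on $\mathbb K$ by automorphisms. All linear algebra in this section is over $\mathbb K$.

**Lifted values.** Let $h$ have pattern $c\ne0$. By (2),
$$s^h_{ij}=c_{ij}+\langle\bar q_h,k_{h,j}\rangle+\langle q_{h,i}-\bar q_h,\bar k_h\rangle.\tag{3}$$
Put $E^c_{ij}=e^{c_{ij}}$ and $Z_i^c=\sum_jE^c_{ij}$. The *lifted value* $e^{\langle\bar q_h,k_{h,j}\rangle}(1,v_{h,j})$ lies in the open convex cone
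$$\hat C_h=\{(t,tv):t>0,\ v\in C_h\}.$$
If its average over $j$ with weights $E^c_{ij}/Z^c_i$ is $(t,tv)$, then $o_i^h=v$ by (3).

Number the scalar components of all lifted values by an index $a$, in order of layers. Let $c(a)$ be the pattern of component $a$. Write $y_{ja}$ for its value at token $j$ and $u_{ia}$ for its average at token $i$, so that
$$\sum_jE^{c(a)}_{ij}(y_{ja}-u_{ia})=0.\tag{4}$$
Call $a$ *free* if $(y_{ja})_j\in\mathbb K^n$ is not spanned by the all-ones vector and the vectors of earlier indices with the same pattern. For every other $a$ there are unique $\gamma_{ab}\in\mathbb K$ with
$$y_{ja}=\gamma_{a0}+\sum_b\gamma_{ab}y_{jb}\ \text{ for all }j,\qquad\text{and hence}\qquad u_{ia}=\gamma_{a0}+\sum_b\gamma_{ab}u_{ib}.\tag{5}$$
Here $b$ ranges over the earlier free indices with the same pattern. By uniqueness, the $\gamma_{ab}$ are invariant under permutations.

**Coordinates.** Let $\theta$ list all the means $\bar q_h,\bar k_h$, the outputs of the heads with zero pattern, and the $\gamma_{ab}$. This list has at most $D+D(D-1)/2\le D^2$ entries, all invariant under permutations.

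Let $\zeta_i^\ell$ consist of $x_i$ and the free $u_{ia}$ of layers at most $\ell$, and put $\zeta_i=\zeta_i^L$. It has at most $D$ entries. By (1) and (5), the state $z_i^\ell$ is an analytic function of $(\zeta_i^\ell,\theta)$.

For a numerical value of $\theta$, this function is defined on the set $\mathcal D^\ell_\theta$ of coordinates whose averages, completed by (5), lie in the cones $\hat C_h$. This set is the product of $\Omega$ with an open convex set, so it is connected.

For each pattern $c\neq0$, let $\tilde q_c$ and $\tilde k_c$ be the centred query and key of an earliest head with that pattern. If $a$ is in layer $\ell$, then $y_a$, $\tilde q_{c(a)}$ and $\tilde k_{c(a)}$ are analytic functions of $(\zeta^{\ell-1},\theta)$.

**Linearisation.** Differentiate (4) with $\theta$ held fixed, and let $\rho_j$ stand for the variation of $\zeta_j$. For each token $i$ and each free $a$, with $c=c(a)$, this gives
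$$Z_i^c\rho_{ia}=\beta_{ia}\cdot\rho_i+\sum_jE^c_{ij}\,\omega_{ija}\cdot\rho_j.\tag{6}$$
With $\nabla$ the gradient in $\zeta$, the coefficients are
$$\omega_{ija}=\nabla y_a(\zeta_j)+(y_{ja}-u_{ia})\langle\tilde q_{c,i},\nabla\tilde k_c(\zeta_j)\rangle,\qquad \beta_{ia}=\sum_jE^c_{ij}(y_{ja}-u_{ia})\langle\nabla\tilde q_c(\zeta_i),\tilde k_{c,j}\rangle.$$
The right side of (6) involves only layers earlier than that of $a$. So the equations are independent, and their solution space $\mathcal T$ is freely parametrised by the $x$-components of $\rho$.

Let $\pi$ be a finite list of elements of $\mathbb K$ that contains $\theta$. Differentiating the $\zeta_j$ along the vector fields that annihilate $\pi$ gives a subspace $\mathcal T_\pi\subseteq\mathcal T$ of codimension at most $|\pi|$. The constant rank theorem gives the following fact.

**(F)** Suppose that $\mathcal T_\pi$ projects onto some set of components of $\rho$. Then, for $X$ in a dense open subset of $\Omega^n$, the corresponding coordinates fill an open set as the input moves near $X$ in a level set of $\pi$.

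A *base field* is a subfield $K_0\subseteq\mathbb K$ generated over $\mathbb R$ by at most $nD$ arbitrary elements and by the following, for every token $i$:

- the entries of $\tilde q_{c,i}$, $\tilde k_{c,i}$ and $y_{ia}$ (at most $D$ elements);
- the $Z_i^c$ and $u_{ia}$ (at most $D$);
- the entries of $\nabla\tilde k_c(\zeta_i)$ and $\nabla y_a(\zeta_i)$ (at most $D^2$);
- the entries of $\beta_{ia}$ (at most $D^2$).

It has transcendence degree at most $n(2D^2+3D)$. It contains every $c_{ij}$ and the entries of every $\omega_{ija}$.

### 4.2 Preliminary lemmas

The following consequence of [3, Theorem 3] is used.

**Ax's theorem.** *Let $f_1,\dots,f_m$ be real analytic on a connected open set, and suppose that no nontrivial rational combination of them is constant. Then $\mathbb R(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})$ has transcendence degree at least $m$ over $\mathbb R$.*

A family $Y_1,\dots,Y_n\in\mathbb K^m$ is *exchangeable* if each permutation $\sigma$ of the tokens sends $Y_i$ to $Y_{\sigma(i)}$.

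**Lemma 1 (Exchangeable families).** *If $m<n$, any $m+1$ members of an exchangeable family in $\mathbb K^m$ have the same affine span as the whole family.*

*Proof.* Some $m+1$ members have this property. Automorphisms preserve rank, so the dimension of the affine span of a subfamily depends only on its size. ∎

The nonzero patterns generate a free abelian group. Let $\tau_1,\dots,\tau_g$ be a basis, where $g\le D$, and put $T_{ijt}=\exp((\tau_t)_{ij})$. Then
$$E^c_{ij}=\prod_tT_{ijt}^{\nu_{ct}}$$
for distinct nonzero integer vectors $\nu_c$.

**Lemma 2 (Few relations).** *Let $K_0$ be a base field, and let $P$ be a set of $p$ tokens with $0<p<n$. Put $K_P=K_0(T_{jj't}:j,j'\notin P)$. The $gp(n-p)$ elements $T_{ijt}$ with $i\in P$ and $j\notin P$ have transcendence degree at least $gp(n-p)-3nD^2$ over $K_P$.*

*Proof.* *Step 1 (Cross-differences).* Let $\tau$ be a rational combination of patterns. Suppose that its cross-difference vanishes on one quadruple of distinct tokens, and hence on all such quadruples. Write $\tau_{ij}=\langle Q_i,K_j\rangle$ with centred exchangeable families of dimension at most $D$. Apply Lemma 1 to $Q$ and $K$ on two disjoint sets of $D+1$ tokens. It gives $\langle Q_i-Q_{i'},K_j-K_{j'}\rangle=0$ for all indices. Averaging over $i'$ and $j'$ gives $\tau=0$.

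*Step 2 (Rational independence).* Fix $i_0\in P$ and $j_0\notin P$. Consider the functions $(\tau_t)_{ij}$ with $i\in P\setminus\{i_0\}$ and $j\notin P\cup\{j_0\}$. Suppose that a rational combination of them, with coefficients $m_{ijt}$, equals a constant plus a combination of entries whose two indices lie outside $P$.

Fix such a pair $(i,j)$ and apply $(1-(i\,i_0))(1-(j\,j_0))$, where the brackets denote transpositions. Only the cross-difference of $\sum_tm_{ijt}\tau_t$ survives, so it vanishes. By Step 1, all $m_{ijt}$ are zero.

*Step 3 (Counting).* Let $m'$ be the rational dimension, modulo constants, of the entries $(\tau_t)_{jj'}$ with $j,j'\notin P$. Then $K_P$ has transcendence degree at most $n(2D^2+3D)+m'$ over $\mathbb R$. By Step 2 and Ax's theorem, adjoining the $T_{ijt}$ gives degree at least $m'+g(p-1)(n-p-1)$. The difference is at least
$$gp(n-p)-n(2D^2+4D)\ \ge\ gp(n-p)-3nD^2.\qquad∎$$

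**Lemma 3 (No cancellation between patterns).** *Let $i$ be a token, and let $(\lambda_a)$ be a nonzero vector over $\mathbb K$ indexed by the free indices. Then the elements*
$$\sum_a\lambda_aE^{c(a)}_{ij}(y_{ja}-u_{ia}),\qquad j=1,\dots,n,$$
*are not all zero.*

*Proof.* Otherwise, by symmetry, every token $i$ has such a vector $\lambda_i$. Include all their entries in $K_0$.

For each $i$, choose a pattern $c$ on whose indices $\lambda_i$ is nonzero. The free values of that pattern affinely span their whole space. By Lemma 1, the sum $\sum_{c(a)=c}\lambda_{ia}(y_{ja}-u_{ia})$ therefore vanishes for at most $D$ tokens $j$. For every other $j$, the elements $T_{ij1},\dots,T_{ijg}$ satisfy a nontrivial Laurent equation over $K_0$, because the $\nu_c$ are distinct.

Lemma 2 now gives $p(n-p-D)\le3nD^2$. This is false for $p=\lfloor n/2\rfloor$. ∎

Choose, for each token $j$, a nonzero covector $\alpha_j$ on the coordinates $\zeta_j^\ell$. Let $\delta_\ell$ be the maximum, over all such choices, of
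$$n-\operatorname{rank}\bigl(\mathcal T\to\mathbb K^n,\ \rho\mapsto(\alpha_j\cdot\rho_j)_j\bigr).$$
The $x$-components are free, so $\delta_0=0$.

**Lemma 4 (One layer loses little rank).** *For $1\le\ell\le L$, one has $\delta_\ell\le\delta_{\ell-1}+4\sqrt{nD^3}$.*

*Proof.* Put $p=\lceil\sqrt{3nD}\rceil$. If $\delta_\ell<pD$ the claim holds, so assume $\delta_\ell\ge pD$. Take covectors $\alpha_j$ that attain $\delta_\ell$, and include their entries in $K_0$. Discard all coordinates and equations of layers above $\ell$. This identifies $\mathcal T$ with its projection.

*Step 1 (Left kernel).* Let $M$ be the matrix of the equations (6) together with the $n$ equations $\alpha_j\cdot\rho_j=0$. Its left kernel has dimension $\delta_\ell$. Since every $\alpha_j$ is nonzero, a left kernel vector is determined by its coefficients $\lambda=(\lambda_{ia})$ on the rows (6).

The condition $\lambda_i=0$ at one token has codimension at most $D$. So tokens $i_1,\dots,i_p$ and kernel vectors $\lambda^{(1)},\dots,\lambda^{(p)}$ can be chosen successively with
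$$\lambda^{(k)}_{i_k}\ne0,\qquad\lambda^{(k)}_{i_{k'}}=0\quad(k'<k).\tag{7}$$
Put $P=\{i_1,\dots,i_p\}$ and
$$\mathcal T'=\{\rho\in\ker M:\rho_i=0\text{ for all }i\in P\}.$$
This space has codimension at most $n-\delta_\ell+pD$ in $\mathcal T$.

*Step 2 (Derivations).* Choose $\eta\in\mathbb Z^g$ such that $\kappa_c=\langle\nu_c,\eta\rangle\ne0$ for all $c\ne0$. In characteristic zero, a derivation of $\mathbb K$ over $K_P$ can be prescribed freely on elements that are algebraically independent over $K_P$. By Lemma 2, the arrays $(\partial T_{ijt}/T_{ijt})_{i\in P,\,j\notin P,\,t}$ of such derivations $\partial$ form a subspace of codimension at most $3nD^2$.

Restrict to arrays of the form $\xi_{ij}\eta_t$. This yields a subspace $\Xi\subseteq\mathbb K^{P\times P^c}$ of codimension at most $3nD^2$. For each $\xi\in\Xi$ there is a derivation that vanishes on $K_P$ and satisfies
$$\partial E^c_{ij}=\kappa_c\,\xi_{ij}E^c_{ij}\qquad(i\in P,\ j\notin P).$$

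Let $\rho\in\mathcal T'$. Apply $\partial$ to $M\rho=0$ and multiply by a left kernel vector. The term $M\,\partial\rho$ disappears. In $\partial M$, only the factors $E^c_{ij}$ are differentiated. Terms with $j\in P$ vanish because $\rho_j=0$, and terms with $i,j\notin P$ vanish because $E^c_{ij}\in K_P$. Hence
$$\sum_{i\in P,\,j\notin P}\xi_{ij}\;\phi_{ij}(\lambda)\cdot\rho_j=0,\qquad\text{where}\quad\phi_{ij}(\lambda)=\sum_a\kappa_{c(a)}\lambda_{ia}E^{c(a)}_{ij}\omega_{ija}.$$
The arrays $B(\lambda,\rho)=(\phi_{ij}(\lambda)\cdot\rho_j)_{i\in P,\,j\notin P}$ thus annihilate $\Xi$. Their span has dimension at most $3nD^2$.

*Step 3 (Rank of one row).* Fix $k$, and put $i=i_k$ and $\lambda=\lambda^{(k)}$. Then $\phi_{ij}(\lambda)=\nabla\psi(\zeta_j^{\ell-1})$, where
$$\psi(\zeta)=\sum_a\kappa_{c(a)}\lambda_{ia}\,e^{\langle\tilde q_{c(a),i},\,\tilde k_{c(a)}(\zeta,\theta)\rangle}\bigl(y_a(\zeta,\theta)-u_{ia}\bigr).$$
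This function depends on the input only through $\pi=(\theta,\zeta_i^\ell,\lambda_i)$, a list of at most $D^2+2D$ elements. Its values at the $n$ tokens sum to zero by (4), and they are not all zero by Lemma 3. So, for inputs in a dense open set, $\psi$ is nonconstant on the connected set $\mathcal D_\theta^{\ell-1}$.

Define a nonzero covector $\alpha'_j$ on $\zeta_j^{\ell-1}$ for every token $j$ as follows.

- If $\phi_{ij}(\lambda)\ne0$, take $\alpha'_j=\phi_{ij}(\lambda)$.
- If $\phi_{ij}(\lambda)=0$, then $\mathcal T_\pi$ does not project onto the components belonging to $\zeta_j^{\ell-1}$. Otherwise (F) would make $\nabla\psi$ vanish on an open set, and $\psi$ would be constant. Take any $\alpha'_j\ne0$ that annihilates this projection.

In both cases $\alpha'_j\cdot\rho_j=\phi_{ij}(\lambda)\cdot\rho_j$ on $\mathcal T_\pi$.

The map $\rho\mapsto(\alpha'_j\cdot\rho_j)_j$ has rank at least $n-\delta_{\ell-1}$ on $\mathcal T$. On $\mathcal T'\cap\mathcal T_\pi$ its components in $P$ vanish, and its rank is at least
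$$R=\delta_\ell-\delta_{\ell-1}-pD-D^2-2D.$$
So row $i_k$ of $B(\lambda^{(k)},\rho)$ ranges over a space of dimension at least $R$.

*Step 4 (Comparison).* By (7), rows $i_1,\dots,i_{k-1}$ of $B(\lambda^{(k)},\rho)$ are zero. The arrays therefore span a space of dimension at least $pR$, and Step 2 gives $pR\le3nD^2$. Hence
$$\delta_\ell-\delta_{\ell-1}\le\frac{3nD^2}{p}+pD+D^2+2D\le2\sqrt{3nD^3}+D^2+3D\le4\sqrt{nD^3}.\qquad∎$$

### 4.3 Main result

**Proposition 1 (Independence).** *For $X$ in a dense open subset of $\Omega^n$, the pair $(\zeta_1,\zeta_2)$ fills an open set as the input moves near $X$ in a level set of $\theta$.*

*Proof.* By (F), it suffices that $\mathcal T_\theta$ projects onto $(\rho_1,\rho_2)$. Suppose that it does not. By symmetry, each of $\lfloor n/2\rfloor$ disjoint pairs of tokens then satisfies a nontrivial relation $\alpha_j\cdot\rho_j+\alpha_{j'}\cdot\rho_{j'}=0$ on $\mathcal T_\theta$.

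Replace any zero covector by a nonzero one, and give an unpaired token any nonzero covector. Each pair contributes rank at most one on $\mathcal T_\theta$, which has codimension at most $D^2$ in $\mathcal T$. Therefore
$$\delta_L\ge\lfloor n/2\rfloor-D^2>0.4\,n.$$
But Lemma 4 and (A3) give $\delta_L\le4L\sqrt{nD^3}\le0.4\,n$. ∎

# Part II: Guarantees from One Context Length

## 5. Transfer of Identities

### 5.1 Main theorem

**Theorem 1 (One length determines all).** *Let a network have depth $L\ge1$ and size $D$, and let $n\ge100L^2D^3$. Freeze its heads with zero $n$-pattern. Consider any run, on any number of tokens, in which heads with the same $n$-pattern use the same matrix $W$. Then:*

1. *Heads with the same $n$-pattern have the same cross-differences. The scores of the frozen heads have zero cross-differences.*
2. *If an analytic function $f$ of the final state vanishes in all ordinary runs of the original network on $\Omega^n$, then it vanishes at every token of this run.*

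*Proof.* A network without heads is tokenwise, and the claim is then trivial. Otherwise use the notation of Section 4. Take $X$ as in Proposition 1 and fix the numerical value $\theta=\theta(X)$.

*Step 1 (Identities hold for all coordinates).* The following analytic relations hold on $\Omega^n$, and each involves only $\theta$ and the coordinates of at most two tokens:

- the first relation in (5);
- for each head $h$ with $n$-pattern $c$, the relation $\langle q_{h,1}-\bar q_h,k_{h,2}-\bar k_h\rangle=\langle\tilde q_{c,1},\tilde k_{c,2}\rangle$, whose right side is read as zero if $c=0$;
- the relation $f(z_1^L)=0$.

By Proposition 1, each holds on a nonempty open subset of the relevant $\mathcal D^\ell_\theta$ or $\mathcal D^\ell_\theta\times\mathcal D^\ell_\theta$. These sets are connected, so each relation holds throughout.

*Step 2 (Runs stay in these coordinates).* For the moment, let each head with zero $n$-pattern return its output on $X$. The claim is that every token $i$ of the run has coordinates $\zeta_i^\ell\in\mathcal D^\ell_\theta$ that give its states up to layer $\ell$, and that
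$$u_{ia}=\frac{\sum_jW^c_{ij}\,e^{\langle\tilde q_c(\zeta_i),\tilde k_c(\zeta_j)\rangle}\,y_a(\zeta_j)}{\sum_jW^c_{ij}\,e^{\langle\tilde q_c(\zeta_i),\tilde k_c(\zeta_j)\rangle}},\qquad c=c(a),\tag{8}$$
for every index $a$ of layer at most $\ell$, free or not.

This is clear for $\ell=0$. Assume it for $\ell-1$, and define the averages of layer $\ell$ by (8). Indices with the same pattern are averaged with the same weights, so Step 1 shows that these averages satisfy (5). They lie in the cones $\hat C_h$ by convexity. By Step 1, equation (3) also remains valid, with $\langle\tilde q_c(\zeta_i),\tilde k_c(\zeta_j)\rangle$ in place of $c_{ij}$. So the averages give the true head outputs, and the claim follows.

*Step 3 (Conclusion).* Both statements now follow from Step 1. Finally, let $X$ tend to $(x_*,\dots,x_*)$ within the dense set. The constants used in Step 2 tend to $o^h_*$, and both statements pass to the limit. ∎

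### 5.2 Consequences

**Corollary 1 (Exact length generalisation).** *Let two proper networks satisfy (A3). None of their $n$-patterns is zero. Heads with the same $n$-pattern have the same pattern, and the same cross-differences in every experiment. If the two networks agree on a nonempty open subset of $\Omega^n$, then they agree in every experiment, and in particular at every length and under every mask.*

*Proof.* Apply Theorem 1 to the joint network. Suppose that some head has zero $n$-pattern, and take an earliest one. Freezing does not alter the layers below it, so statement 1 makes its pattern zero at all lengths. This contradicts properness.

Thus nothing is frozen. Statement 1, applied first to ordinary runs and then to experiments, gives the second claim. For the last claim, agreement extends to $\Omega^n$ by analyticity. Take $f$ to be the difference of the two outputs. ∎

Since $n$ may be taken as large as needed, the output of a task in an experiment does not depend on the proper network that computes it. The same holds for the cross-differences of a pattern.

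**Corollary 2 (Exact pruning).** *Let $N$ be a proper network for a task $F$. Let $N'$ be any network that agrees with $N$ on $\Omega^n$, where the pair satisfies (A3). Freeze every head of $N'$ whose $n$-pattern does not occur in $N$. The resulting network is proper and computes $F$ at all lengths. Each remaining head has the pattern of the heads of $N$ with which it shared its $n$-pattern.*

*Proof.* Adjoin a blank to an arbitrary input. In heads whose $n$-pattern occurs in $N$, let the input tokens read one another with weight $1$. In all other heads, let them read the blank. Then $N$ performs its ordinary run, and $N'$ performs the ordinary run of its pruned version. Apply Theorem 1 to the joint network. ∎

**Corollary 3 (Causal networks).** *Two networks that agree at all lengths under the causal mask have the same function. For proper networks the converse also holds.*

*Proof.* Run a network causally on an input $X$ repeated many times. By induction on the layer, the states in the $m$-th copy converge, as $m\to\infty$, to the ordinary states on $X$. Indeed, after division by $m$, both sums in (1) are Cesàro means of convergent terms, up to an error $o(1)$. The converse is Corollary 1. ∎

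**Remark 2 (The length must grow with the size).** Let $d=1$, and take one head with score $x_ix_j$ and values $(x,x^2,\dots,x^{2n})$. Output the Hankel determinant of order $n+1$ of these moments, with zeroth moment $1$. It vanishes on inputs of length at most $n$, and it is positive on $n+1$ distinct tokens. Here $D=2n+4$, so the threshold cannot be sublinear in $D$.

# Part III: The Architecture of a Task

## 6. Classification of Sufficient Architectures

In this part, patterns are those that occur in proper networks.

A *schedule* is a sequence $S=(S_1,\dots,S_L)$ of finite sets of patterns. The schedule of a proper network lists the patterns in each layer. A word $w=c_1\cdots c_k$ *occurs* in $S$ if $c_t\in S_{\ell_t}$ for some $\ell_1<\dots<\ell_k$. The largest possible $\ell_1$ is written $\operatorname{st}(w)$, with $\operatorname{st}(\varnothing)=L+1$ for the empty word. The set of words that occur in $S$ is $\operatorname{Sub}(S)$.

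A *language* is a finite set of words that contains $\varnothing$ and is closed under deleting the first letter. Given a language $\mathcal L$ and an experiment $\mathcal E$, define the *unfolded experiment* $\mathcal E^{\mathcal L}$ as follows.

- It has a blank, and a token $(i,w)$ carrying $x_i$ for each token $i$ of $\mathcal E$ and each $w\in\mathcal L$.
- Through pattern $c$, the token $(i,w)$ reads the tokens $(j,cw)$ with weights $W^c_{ij}$ if $cw\in\mathcal L$. Otherwise it reads the blank.

The language *supports* a task $F$ if, for all $\mathcal E$ and $i$, the output of $F$ at $(i,\varnothing)$ in $\mathcal E^{\mathcal L}$ equals its output at $i$ in $\mathcal E$.

### 6.1 Preliminary lemmas

**Lemma 5 (The least language).** *Every task $F$ has a least supporting language $\mathcal L(F)$. If a proper network with schedule $S$ computes $F$, then $\mathcal L(F)\subseteq\operatorname{Sub}(S)$.*

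*Proof.* In $\mathcal E^{\operatorname{Sub}(S)}$, the state $z^\ell$ at $(i,w)$ equals the state $z_i^\ell$ in $\mathcal E$ whenever $\ell<\operatorname{st}(w)$. This follows by induction on $\ell$: if $c\in S_\ell$ and $\ell<\operatorname{st}(w)$, then $cw$ occurs in $S$ and $\operatorname{st}(cw)\ge\ell$. So $\operatorname{Sub}(S)$ supports $F$.

Suppose that $\mathcal L$ and $\mathcal L'$ both support $F$, and unfold by one and then by the other. The outputs at the roots are unchanged. The tokens reachable from a root are of two kinds. The first kind is $((j,w),w)$ with $w\in\mathcal L\cap\mathcal L'$. A token of the second kind carries $x_*$ and reaches only tokens that carry $x_*$, so it has the states of a blank. Hence $\mathcal L\cap\mathcal L'$ supports $F$. A supporting language of least cardinality is therefore contained in all others. ∎

**Lemma 6 (Canonical queries and keys).** *For each pattern $c$ there is a task $Q_c=(q^c,k^c)$ with the following property. If $h$ is a head with pattern $c$ in any proper network, then $Q_c$ is an affine function of $(q_h,k_h)$, and*
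$$s^h_{ij}=\langle q_i^c,k_j^c\rangle+\langle q_{h,*},k_{h,j}\rangle+(\text{a term independent of }j).\tag{9}$$

*Proof.* Let $e$ and $e'$ be experiments, each with one marked token. Put
$$A(e,e')=\langle q_h(e)-q_{h,*},\;k_h(e')-k_{h,*}\rangle.$$
This is a cross-difference in the disjoint union of $e$, $e'$ and a blank. By Corollary 1 it depends only on $c$.

The kernel $A$ has finite rank $r$. Choose $e_1,\dots,e_r$ and $e'_1,\dots,e'_r$ such that the matrix $G=(A(e_a,e'_b))$ is invertible. Put
$$q^c(e)=(A(e,e'_b))_b,\qquad k^c(e')=G^{-1}(A(e_a,e'))_a.$$
Then $A=\langle q^c,k^c\rangle$, which gives (9). These functions are affine in $q_h$ and $k_h$, so they are computed by the layers below $h$. ∎

**Definition 2.** The set $\mathcal R(F)$ of *required words* is the least set that contains $\mathcal L(F)$ and satisfies
$$cw\in\mathcal R(F),\quad w'\in\mathcal L(Q_c)\quad\Longrightarrow\quad w'cw\in\mathcal R(F).\tag{10}$$

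Rule (10) says that a pattern can be applied only after its queries and keys have been computed. The set $\mathcal R(F)$ is defined without reference to a particular network for $F$.

Let $N$ be a proper network for $F$, and put $\mathcal L=\mathcal L(F)$. The *unfolded network* $N_{\mathcal L}$ keeps, at each token, one copy of the state of $N$ for each $w\in\mathcal L$. Let $h$ be a head of $N$ with pattern $c$.

- If $cw\in\mathcal L$, there is a head $(h,w)$. It takes queries from copy $w$, takes keys and values from copy $cw$, and writes to copy $w$.
- If $cw\notin\mathcal L$, copy $w$ receives the constant $o^h_*$.

The output is copy $\varnothing$. Unfolding could change the patterns, and the next lemma controls this.

**Lemma 7 (Unfolding creates no new words).** *The network $N_{\mathcal L}$ is proper and computes $F$. There is a map $\Gamma:\mathcal L\to\mathcal L$ with $\Gamma(\varnothing)=\varnothing$ and $\Gamma(cw)=\chi(cw)\,\Gamma(w)$, where $\chi(cw)$ is the pattern of $(h,w)$ for every head $h$ of $N$ with pattern $c$.*

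*Proof.* An ordinary run of $N_{\mathcal L}$ is the run of $N$ in the unfolded experiment. So $N_{\mathcal L}$ computes $F$, and by Corollary 1 the pattern of $(h,w)$ depends only on $cw$. By Lemma 5, every letter of $\mathcal L$ is a pattern of $N$. This defines $\chi$, possibly with zero values, and hence defines $\Gamma$ as a map from $\mathcal L$ to words.

Apply Corollary 2 to $N$ and $N_{\mathcal L}$, with $n$ large and sufficiently divisible. The result is a proper network $N'$ for $F$. In it, the head $(h,w)$ is frozen if $\chi(cw)$ is not a pattern of $N$, and keeps its pattern otherwise.

Let $\mathcal L_0$ consist of the words $w\in\mathcal L$ for which all letters of $\Gamma(w)$ are patterns of $N$. Then $\Gamma(\mathcal L_0)$ is a language. Run $N'$ in $\mathcal E$ and in $\mathcal E^{\Gamma(\mathcal L_0)}$. For $w\in\mathcal L_0$, copy $w$ at $(i,\Gamma(w))$ has the same states as copy $w$ at $i$. This follows by induction on the layer: an unfrozen head $(h,w)$ has $cw\in\mathcal L_0$, so it reads copy $cw$ at the tokens $(j,\Gamma(cw))$ with the original weights.

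Thus $\Gamma(\mathcal L_0)$ supports $F$, and so $\mathcal L\subseteq\Gamma(\mathcal L_0)$. Since $|\Gamma(\mathcal L_0)|\le|\mathcal L_0|\le|\mathcal L|$, it follows that $\mathcal L_0=\mathcal L=\Gamma(\mathcal L)$. In particular, no head was frozen. ∎

### 6.2 Main theorem

**Theorem 2 (Classification).** *Let $F$ be a task, computed by a proper network $N$. The set $\mathcal R(F)$ is finite, and the following hold.*

1. **Necessity.** *Let $N'$ be any network that agrees with $N$ on $\Omega^n$, where $n\ge100L^2D^3$ for the pair. For every word $c_1\cdots c_k\in\mathcal R(F)$, the network $N'$ has heads in strictly increasing layers whose $n$-patterns are those of $c_1,\dots,c_k$.*
2. **Sufficiency.** *Let $S$ be a schedule in which every word of $\mathcal R(F)$ occurs. Then $F$ is computed by a proper network whose layer $\ell$ has at most one head for each pattern in $S_\ell$, and no other heads.*

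*Proof.* *Necessity.* First let $S$ be the schedule of any proper network for $F$. By Lemma 5, $\operatorname{Sub}(S)$ contains $\mathcal L(F)$. Suppose that $cw$ occurs in $S$ with $c$ in layer $\ell$. By Lemma 6, the first $\ell-1$ layers compute $Q_c$. By Lemma 5, every word of $\mathcal L(Q_c)$ occurs in those layers. So $\operatorname{Sub}(S)$ satisfies (10), and
$$\mathcal R(F)\subseteq\operatorname{Sub}(S).$$
This proves finiteness. Statement 1 follows by applying it to the pruned version of $N'$ given by Corollary 2.

*Sufficiency.* Let $\mathcal A_\ell$ be the class of tasks computed by networks of depth $\ell$ of the following form. Each layer $m$ has at most one head for each $c\in S_m$, with score exactly $\langle q^c_i,k^c_j\rangle$ in ordinary runs, and no other heads.

These classes increase with $\ell$, and they are closed under analytic tokenwise maps. They are also closed under forming tuples. To see this, run the networks side by side, and merge heads with identical scores by concatenating their values.

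It is shown by induction on $\ell$ that
$$\mathcal R(G)\subseteq\operatorname{Sub}(S_1,\dots,S_\ell)\quad\Longrightarrow\quad G\in\mathcal A_\ell\tag{11}$$
for every task $G$. Assume this for all smaller values of $\ell$, and compute $\operatorname{st}$ in $(S_1,\dots,S_\ell)$.

*Step 1 (Scores are available in time).* Let $cw\in\mathcal R(G)$ and $m=\operatorname{st}(cw)$. The set of words $w'$ with $w'cw\in\mathcal R(G)$ contains $\mathcal L(Q_c)$ and satisfies (10). So it contains $\mathcal R(Q_c)$. In any occurrence of $w'cw$, the word $w'$ lies below layer $m$. The induction hypothesis gives $Q_c\in\mathcal A_{m-1}$.

*Step 2 (Values are available in time).* Take the unfolded network of Lemma 7 for $G$. Let $\mathbf z_w$ be the tuple of all states of copy $w$. The claim is that
$$\mathbf z_w\in\mathcal A_{\operatorname{st}(\Gamma(w))-1}.$$
It is proved by downward induction on the length of $w$.

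Consider a head $(h,w)$, where $h$ has pattern $c$. Put $c'=\chi(cw)$ and $m=\operatorname{st}(\Gamma(cw))$. This is defined because $\Gamma(cw)\in\mathcal L(G)\subseteq\mathcal R(G)$. Then $c'\in S_m$ and $m<\operatorname{st}(\Gamma(w))$. By Step 1 and the downward induction, both $Q_{c'}$ and $\mathbf z_{cw}$ lie in $\mathcal A_{m-1}$.

Let $k$ and $v$ be the key and value of $(h,w)$, and let $q_*$ be its query at the blank. Place in layer $m$ a head with score $\langle q_i^{c'},k_j^{c'}\rangle$ and value $e^{\langle q_*,k\rangle}(1,v)\in\hat C_h$. This value is an analytic function of $\mathbf z_{cw}$. By (9), dividing the output of the new head by its first coordinate recovers the output of $(h,w)$, which therefore lies in $\mathcal A_m$.

The tuple $\mathbf z_w$ is an analytic function of the token and of the outputs of the heads $(h,w)$, if there are any. The claim follows. Taking $w=\varnothing$ proves (11). ∎

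### 6.3 The minimal architecture

**Corollary 4 (Least depth and least head count).** *Among all networks that compute a task $F$, the least depth is the length of the longest word of $\mathcal R(F)$. The least total number of heads is the length of a shortest common supersequence of $\mathcal R(F)$.*

*Proof.* For the lower bounds, apply necessity with $n$ large and sufficiently divisible. Listing the heads layer by layer gives a common supersequence. For the upper bound on depth, put every letter in every layer. For the upper bound on heads, give each letter of a shortest common supersequence its own layer. ∎

By Corollary 3, the same formulas hold for the causally masked function of a proper network.

Let $\mathcal P(F)$ be the set of letters of $\mathcal R(F)$. Write $c\to c'$ if $c$ precedes $c'$ in some required word.

**Corollary 5 (The unique hierarchy).** *Every network for $F$ contains all patterns of $\mathcal P(F)$, and its other heads can all be frozen together without changing $F$. The least head count equals $|\mathcal P(F)|$ if and only if $\to$ is acyclic. In that case the head-minimal architectures are exactly the assignments of one layer to each pattern that increase strictly along $\to$. Exactly one of them places every head as early as possible.*

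*Proof.* Necessity gives the first claim. By sufficiency, some proper network for $F$ uses only $\mathcal P(F)$, and Corollary 2 applied to it gives the second.

A network for $F$ with $|\mathcal P(F)|$ heads therefore has each pattern exactly once. Such a schedule contains all required words exactly when the layers increase strictly along $\to$. This is possible exactly when $\to$ is acyclic. The earliest assignment gives each pattern the number of vertices on a longest directed path that ends at it. ∎

The relation is acyclic whenever some proper network for $F$ has pairwise distinct patterns. By Remark 1, this covers almost every standard transformer.

## 7. Illustrative Examples

Let $\Omega=\mathbb R$. For $t\in\{1,2\}$, let $A_t$ be the attention matrix with scores $t\,x_ix_j$, and denote its pattern by $t$. For a finite set $\mathcal U$ of words over $\{1,2\}$, define the task
$$F_{\mathcal U}(x)=\bigl(A_{c_k}\cdots A_{c_1}x\bigr)_{c_1\cdots c_k\in\mathcal U}.$$

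**Proposition 2 (Non-uniqueness and hardness).** *The required words of $F_{\mathcal U}$ are the suffixes of the words of $\mathcal U$. Consequently:*

1. *For $\mathcal U=\{12,21\}$, there are two head-minimal architectures up to empty layers, namely $1,2,1$ and $2,1,2$. The least depth is two, and depth two requires four heads.*
2. *Given an attention-only network and an integer $H$, deciding whether its function can be computed with at most $H$ heads is NP-hard.*

*Proof.* The queries and keys depend on the token alone, so rule (10) adds no words. The suffixes of $\mathcal U$ form a supporting language, since each component reads only along the suffixes of its own word.

Suppose that a language omits a word $w\in\mathcal U$. In the unfolded experiment, the chain of averages for $w$ reaches the blank, so the component for $w$ equals $x_*$. On a one-token input that component should equal the token. Hence every supporting language contains $\mathcal U$, which proves the first claim.

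Statement 1 follows from Theorem 2. For statement 2, the task $F_{\mathcal U}$ has an attention-only network of size polynomial in $\mathcal U$. By Corollary 4, its least head count is the length of a shortest common supersequence of $\mathcal U$. Deciding whether binary words have a common supersequence of length at most $H$ is NP-complete [4]. ∎

All scores in these examples are symmetric, yet the required number of heads is unbounded. The head count needed to compute a task is thus not determined by the antisymmetric spectrum used in [1].

## 8. Discussion

### 8.1 What this paper establishes

For exact computation, the view taken in [1] holds in a strong form. A task determines its attention patterns and the order in which they must be applied. Additional depth and larger feedforward blocks cannot replace any of these patterns.

The interaction of depth and heads is also determined. A pattern that is needed at several points of the computation may be shared, which can cost depth, or duplicated, which costs heads. When the required words order the patterns cyclically, the choices can conflict. Unless P = NP, no polynomial-time growth or pruning procedure resolves every such conflict optimally.

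### 8.2 Open directions

Four questions remain open.

- The true length threshold lies between order $D$ and order $L^2D^3$.
- The proof of Theorem 1 uses permutation symmetry, so causal agreement is treated only when it holds at all lengths.
- Query-independent heads are allowed in the competitor but not in the target.
- No quantitative bound is given for networks that agree only approximately. Such a bound would be needed to apply the results to trained models.

## 9. Conclusions

The architectural requirements of a task are described by a finite set of words in its attention patterns. An arrangement of heads is sufficient exactly when it contains these words, and matching the task at one context length of polynomial size already forces them. The minimal hierarchy is unique when the words are acyclic. In general, finding a smallest one is the shortest common supersequence problem.
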